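# Table-Free Approximate Reasoning in Dynamic Bayesian Networks on Typical Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inference in a Dynamic Bayesian Network (DBN) can be done in space that does not grow with the time span $T$, but the algorithms that achieve this store tables exponential in the network width $w$. Conditioning avoids the tables, at a running time exponential in the product $w\log T$. We show that this product can be replaced by a sum, provided that the evidence is drawn from the network, that it can be reread, and that a small error is allowed. Consider any DBN with $n$ binary variables per slice, $p$-bit parameters and frontier width $w$, and let $\ell=\log(nTp/\varepsilon\delta)$. We give a randomized algorithm that uses $O((w+\ell)^2)$ bits of work space and $2^{O(w+\ell^2)}$ time. Outside a set of evidence of probability $\delta$, it computes with high probability the likelihood to relative error $\varepsilon$ and any posterior marginal to additive error $\varepsilon$. No mixing, positivity or weak-interaction assumption is needed. We also show that rereading is necessary, and that the same guarantee for all evidence would improve the running time of Savitch's algorithm for directed reachability.

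**Keywords:** Dynamic Bayesian networks, space complexity, recursive conditioning, hashing, average-case complexity.

## 1 Introduction

A dynamic Bayesian network describes a process by repeating a slice of $n$ variables $T$ times. Each edge stays within a slice or leads to the next one. Prediction, diagnosis and monitoring all amount to computing the probability $Pr(\mathbf{o})$ of some evidence and the marginals given that evidence. We take all variables to be binary and all logarithms to base 2.

Darwiche [6] showed how suitable elimination orders perform these tasks in space independent of $T$. He also showed what remains. His general algorithm always builds a table with at least $2^{w_t}$ entries, where the *temporal bandwidth* $w_t$ is the number of variables in a slice that have children in the next one. One can choose better boundaries between slices [2], or store few tables while smoothing [3], but each table is still exponential.

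The known general way to avoid tables is recursive conditioning [7], which on a chain of slices is Savitch's recursion [13]. It takes time exponential in $w\log T$, where $w$ is the width. Allender et al. [1] conjectured, for satisfiability parameterized by treewidth, that such a logarithmic factor cannot be removed without exponential space. Pilipczuk and Wrochna [12] study the same barrier for path decompositions.

Existing approximations do not settle the matter. Factored belief states [4] are compact, but their guarantees depend on mixing and on the error of the factorization. Depth-first and asynchronous particle methods [9, 11] hold few particles at once, but keep information for every time step.

The conjectured barrier concerns worst-case inputs, whereas the evidence given to a DBN is meant to come from the process that the DBN models. Our contribution is to show that the barrier disappears for such evidence. With $\ell$ as in the abstract, we prove three facts about randomized approximate inference on evidence drawn from the network:

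1. For every fixed $\alpha>0$, it takes $O((w+\ell)^2)$ bits and time $2^{(2+\alpha)w+O(\ell^2)}$. Here $w\le w_t+n$ is the frontier width, defined in Section 2.
2. The exponent can be made $O(w_t+\ell^2)$, at the additional cost of solving single slices whose interfaces are instantiated.
3. The exponent really depends on uncertainty. If, with high probability, the true state always has belief at least $2^{-h}$, then $h$ can replace $w$ in the time bound.

For example, let $n,p=O(w)$ and $T=2^{\sqrt w}$, and fix the accuracy. Propagating a table takes $2^{O(w)}$ time and $2^w$ entries. Conditioning takes polynomial space and $2^{\Theta(w^{3/2})}$ time. Our algorithm takes $2^{O(w)}$ time and $O(w^2)$ bits. We know of no earlier algorithm for general DBNs that combines space polynomial in $w$ and $\log T$ with such a running time.

The result is theoretical. Its constants are large and its time is quasi-polynomial in $T$. It improves on conditioning when $w$ is large compared with $\ell$.

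Section 2 reviews conditioning and introduces the measure of difficulty on which our algorithm recurses. Section 3 reduces estimation to a search problem. Section 4 solves that problem and states the main theorems. Section 5 examines our two assumptions on the evidence, and Section 6 concludes. All proofs are in Appendix A.

## 2 Conditioning

Our algorithms have read-only random access to the network and the evidence. They can make uniform random choices, and their work space is counted in bits. It is convenient to generate a DBN one variable at a time.

**Definition 1** *A chain of length $N$ consists of random states $X_0,\dots,X_N\in\{0,1\}^W$, with $X_0=x_0$ fixed, and finite-valued observations $O_1,\dots,O_N$. The pair $(X_i,O_i)$ depends on the past only through $X_{i-1}$. Given evidence $\mathbf{o}$, let*
$$A_i(x,y)=Pr(X_i=y,\ O_i=o_i\mid X_{i-1}=x).$$
*We require that each row of $A_i$ have at most two nonzero entries, each at least $2^{-p}$, and that $N\ge 2$ be a power of two.*

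The states $y$ with $A_i(x,y)>0$ are the *successors* of $x$. A *lookup* returns the successors and their entries to the precision needed.

To turn a DBN into a chain, list its variables slice by slice in a topological order. The state $X_i$ holds the $i$th variable and all earlier variables that have a child still to come. The largest size of such a state is the *frontier width* $w$, as in Zweig's frontier algorithm (see [10]). The observation $O_i$ is the value of the $i$th variable if that variable is observed, and is blank otherwise. We add idle steps so that $N$ is the least power of two exceeding $nT$.

Write $M_{s,e}=A_{s+1}\cdots A_e$, with $M_{s,s}$ the identity, and let $M_{s,e}(x,*)=\sum_yM_{s,e}(x,y)$. A *query* is a tuple $Q=(s,x,e,v)$ with $s<e$. It is *free* if $v=*$ and *pinned* if $v$ is a state. Its *length* is $e-s$, and its value is $Z(Q)=M_{s,e}(x,v)$.

A *path* of $Q$ is a sequence $\gamma_s,\dots,\gamma_e$ of positive weight $\prod_iA_i(\gamma_{i-1},\gamma_i)$ that starts at $x$ and, if $Q$ is pinned, ends at $v$. Thus $Z(Q)$ is the total weight of the paths of $Q$. The query $Q_0=(0,x_0,N,*)$ has value $Pr(\mathbf{o})$.

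Conditioning on the midpoint $m=\lfloor(s+e)/2\rfloor$ gives
$$Z(Q)=\sum_z\omega(z),\qquad \omega(z)=M_{s,m}(x,z)\,M_{m,e}(z,v).\tag{1}$$
Applied recursively, this costs a factor $2^W$ at each of $\log N$ levels. We want to pay such a factor only once, so we need a way to say that some subqueries are easier than others.

For a path $\gamma$, times $a\le c\le t$ and $v\in\{*,\gamma_t\}$, define the posterior
$$P(c\mid a,t,v)=\frac{M_{a,c}(\gamma_a,\gamma_c)\,M_{c,t}(\gamma_c,v)}{M_{a,t}(\gamma_a,v)}.$$
In particular, $f(a,c)=P(c\mid a,c,*)$ is the belief in $\gamma_c$ of a monitor that starts from $\gamma_a$.

**Definition 2** *The need of a path on $[s,e]$ is the maximum of $1/f(a,\tau)$ over $s\le a<\tau<e$. It is $1$ if there is no such pair.*

Direct substitution gives, for $s\le a\le\tau$,
$$\frac{f(a,\tau)}{f(s,\tau)}=\frac{P(a\mid s,\tau,\gamma_\tau)}{P(a\mid s,\tau,*)}.\tag{2}$$
The right side measures how hard it is to sample a state at time $a$ that leads to $\gamma_\tau$. The left side measures how much that state reduces the uncertainty at time $\tau$. This equality will let guessing pay for itself.

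## 3 Estimation

Fix $\alpha\in(0,1]$, errors $\varepsilon,\delta\in(0,1/2]$ and an integer $h\ge1$. For a chain, put $\ell=\lceil\log(NWph/\varepsilon\delta)\rceil$. Hidden constants may depend on $\alpha$.

We use small parameters $\eta,\nu$ and large parameters $L,\lambda,J,R,R'$, all between $2^{-O(\ell)}$ and $2^{O(\ell)}$. We also use a hash length $D=O(h+\ell)$. Their values are given in Appendix A. A *budget* is a power of two between $1$ and $B=2^hL$.

Algorithm EST$(Q,b,c)$ takes a query $Q=(s,x,e,v)$, a budget $b$ and a time $c\in[s,e)$. It returns an estimate $\hat Z$ of $Z(Q)$ and a sample $Y$ of the state at time $c$. It is only expected to account for paths of need at most $b$. When $c$ is not mentioned, we take $c=s$.

1. If $e=s+1$, return $Y=x$ and a value $\hat Z\in[(1-\eta)Z(Q),Z(Q)]$, using one lookup.
2. For $\theta=2/\eta,\ 1/\eta,\ \dots,\ 2^{-pN}$, halving each time, run $J$ trials with threshold $\theta$. Stop at the first $\theta$ for which at least $\nu J$ succeed. If there is none, return $\hat Z=0$ and no sample.
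3. Run $J$ new trials with this threshold. Return $\theta$ times the fraction that succeed, together with the sample of the first success, if any.

A *trial* uses hashing to isolate one term of (1).

1. Draw $g:\{0,1\}^W\to\{0,1\}^D$ from a pairwise independent family. A random Toeplitz affine map takes $O(W+D)$ bits. We read $g(z)$ both as a string and as an integer.
2. Repeat $R'$ times:

   (a) *Search.* Choose $j$ uniformly from $\{0,\dots,\log(BL)\}$. Let $u$ be $j$ zeros followed by $\log\lambda$ random bits. Call FIND$(0,s,x,u)$, which is defined in Section 4.

   (b) *Verify.* If a state $z$ is returned, call EST with budget $b$ on $Q_L=(s,x,m,z)$ and $Q_R=(m,z,e,v)$. Pass $c$ to the first call if $c<m$, and to the second otherwise. Let $Y$ be the sample of that call.

   (c) If the two estimates satisfy $(g(z)+1)/2^D\le\hat Z_L\hat Z_R/\theta$, *accept* $z$. The trial then stops and succeeds with sample $Y$.

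A trial that accepts nothing fails. If the search finds every state that could be accepted, and $\theta$ is much larger than $Z(Q)$, then a trial accepts $z$ with probability close to $\omega(z)/\theta$.

Counting and isolating by hashing are standard [15, 16], as are comparing a random value with a weight [8] and naming an element by a short hash [14]. The new ingredient is a way to find $z$ without enumerating the midpoints.

## 4 Search

Algorithm FIND looks for a midpoint of large weight whose hash begins with a given *hint* $u$. At each level it narrows a window $[a,t]$ around $m$. It moves $a$ forward by sampling a later state. It moves $t$ backward, and makes up for the evidence that it drops by guessing more bits of the hash.

FIND$(i,a,y,u)$ starts from state $y$ at time $a$. It inherits $Q$, $m$, $b$ and $g$ from the trial. We write $v_t=*$ for $t<e$, and $v_e=v$.

1. If $a=m$, return $y$ when $g(y)$ begins with $u$, and nothing otherwise. If $a<m$ and $\lambda^i>b$, return nothing.
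2. Let $b_i=\min(b,L^3b/\lambda^i)$. Choose $t$ uniformly from $\{m,\dots,e\}$.
3. Perform $R$ rounds, abandoning a round when one of its steps yields nothing:

   (a) Choose $a'$ uniformly from $\{a+1,\dots,m\}$. Let $y'$ be the sample of EST$((a,y,m,*),b_i,a'-1)$. Let $y''$ be a uniformly chosen successor of $y'$.

   (b) Extend $u$ by $\log\lambda$ random bits to get $u'$. Let $z$ be the result of FIND$(i+1,a',y'',u')$.

   (c) Call EST with budget $b_i$ on $(a,y,m,z)$ and on $(m,z,t,v_t)$. The *score* of $z$ is the product of the two estimates. When $t=m$, the second estimate is $1$.

4. Return a state of highest score, if any was found.

For the right guesses, each level divides the bound on the need by $\lambda$, on both sides of $m$. It multiplies the number of calls by $R$, which is less than $\lambda^{2+\alpha}$. Hence, if a call with budget $b$ is charged $b^{2+\alpha}$, the charges form a decreasing geometric series. Each of the $\log N$ levels of EST then costs a factor $2^{O(\ell)}$ in place of $2^W$.

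**Theorem 1** *Suppose that a chain satisfies, with probability at least $1-\varepsilon\delta^2/32$,*
$$Pr(X_\tau\mid O_1,\dots,O_\tau)\ge2^{-h}\quad\text{for all }\tau.\tag{3}$$
*Then the call* EST$(Q_0,B,c)$ *has the following properties.*

1. *On all evidence, it uses $2^{(2+\alpha)h+O(\ell^2)}$ steps and lookups, and $O((h+\ell)(W+h+\ell))$ bits besides the space of one lookup.*
2. *On all evidence, $\hat Z\le(1+\varepsilon)Pr(\mathbf{o})$ with probability at least $1-\delta/2$.*
3. *There is a set of evidence of probability at least $1-\delta$ on which, for every $c<N$, the following hold. With probability at least $1-\delta/2$, we have $|\hat Z-Pr(\mathbf{o})|\le\varepsilon Pr(\mathbf{o})$. The law of $Y$ is within $\varepsilon/2$ of $Pr(X_c\mid\mathbf{o})$ in total variation.*

Condition (3) always holds for some $h=W+O(\log(N/\varepsilon\delta))$. This gives our main result. For DBNs we put $\ell=\log(nTp/\varepsilon\delta)$.

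**Theorem 2** *Consider a $T$-expansion of a DBN with $n$ binary variables per slice, frontier width $w$, and conditional probabilities that are $p$-bit binary fractions. Fix the set of observed variables. There is a randomized algorithm that uses*
$$O((w+\ell)^2)\ \text{bits}\qquad\text{and}\qquad 2^{(2+\alpha)w+O(\ell^2)}\ \text{time}$$
*and has the following guarantee on a set of evidence of probability at least $1-\delta$ under the network. For any given variable $V$, with probability at least $1-\delta$, it returns $Pr(\mathbf{o})$ to relative error $\varepsilon$ and $Pr(V=1\mid\mathbf{o})$ to additive error $\varepsilon$.*

The variable $V$ may lie before, among or after the observations. The theorem therefore covers diagnosis, smoothing and prediction.

A slice may be large even though its temporal bandwidth is small. Following [6], call the variables with children in the next slice the *forward interface*. The *slice problem* is to compute $Pr(\mathbf{y},\mathbf{o}^t\mid\mathbf{x})$. Here $\mathbf{x}$ instantiates the forward interface of slice $t-1$, and $\mathbf{y}$ instantiates that of slice $t$ and at most one more variable of slice $t$. Both interfaces are instantiated, so neither contributes to the width of this problem.

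**Theorem 3** *If the slice problem can be solved in time $C$ and space $S$, then the guarantee of Theorem 2 can be attained in time $C\cdot2^{O(w_t+\ell^2)}$ and space $S+O((w_t+\ell)(n+\ell))$.*

## 5 Limits

We have assumed that the evidence is typical and that it can be reread. Removing the first assumption would have a consequence well beyond DBNs.

**Proposition 1** *Suppose that an algorithm met the bounds and the guarantee of Theorem 2 on every evidence, including evidence of probability zero. Then directed reachability on $K$ vertices would have a randomized algorithm with polylogarithmic space and time $2^{O(\log^{3/2}K)}$.*

Savitch's algorithm takes time $2^{\Theta(\log^2K)}$. The conclusion would refute the randomized form of the hypothesis, discussed in [12], that time $2^{o(\log^2K)}$ and space $K^{o(1)}$ cannot be attained together.

The second assumption cannot be removed at all.

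**Proposition 2** *For infinitely many $T$, there is a DBN with $n=O(\log T)$ and $p=O(1)$ on which any algorithm that reads the evidence once, in temporal order, needs $\Omega(T)$ bits to meet the guarantee of Theorem 2 with $\varepsilon=1/5$ and $\delta=1/20$.*

On these networks, Theorem 2 uses $O(\log^2T)$ bits.

## 6 Conclusion

Constrained elimination orders remove the factor $T$ from the space complexity of DBN inference. We have shown that the exponential factor can be removed too, leaving space quadratic in the width and in $\ell$, while the time remains singly exponential in the width. This holds for randomized approximate inference on rereadable evidence drawn from the network.

We leave open whether the time can be made polynomial in $T$ within the same space. We also leave open whether a similar result holds for general Bayesian networks of bounded treewidth.

## A Proofs

Put $\zeta=\varepsilon\delta/16$, and choose the parameters in the following order.

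- $\eta$ is the largest power of $1/2$ with $\eta\le\zeta/(12N)$. With $\kappa=1-6\eta$, we have $(1+\eta)^{2N}\le1+\zeta$ and $\kappa^{2N}\ge1-\zeta$.
- $L$ is the least power of two with $L\ge2^\ell$ and $\big(4(N+1)^5+2(N+1)^3(1+h+\log L)\big)/L\le\zeta\delta/2$.
- $\lambda$ is the least power of two with $\lambda^\alpha\ge2048N^2L^3/\eta$.
- $\nu=\eta/(16L)$, $\ R=1024N^2L^3\lambda^2$, $\ D=\log(B^2L\lambda^2)$ and $R'=4NL\lambda(D+1)/\eta$.
- $J$ is a power of two of size $2^{O(\ell)}$, fixed in Lemma 2.

FIND is invoked at level $i\ge1$ only if $\lambda^{i-1}\le b$. Its hint has $j+(i+1)\log\lambda$ bits, which is therefore at most $D$.

**Lemma 1** *The call* EST$(Q_0,B,c)$ *makes at most $2^{(2+\alpha)h+O(\ell^2)}J^{\log N}$ calls to* EST *in total. If $J=2^{O(\ell)}$, it obeys part 1 of Theorem 1.*

Consider one search within a call of budget $b$. It has at most $R^i$ invocations of FIND at level $i$, and each directly makes at most $3R$ calls to EST with budget $b_i$. Since $R/\lambda^{2+\alpha}\le1/2$,
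$$\sum_i3R^{i+1}b_i^{2+\alpha}\le3RL^9b^{2+\alpha}\sum_i(R/\lambda^{2+\alpha})^i\le6RL^9b^{2+\alpha}.$$
A call performs $J\cdot2^{O(\ell)}$ searches and verifications. So the $(2+\alpha)$th powers of the budgets of its children sum to at most $\Gamma b^{2+\alpha}$, where $\Gamma=J\cdot2^{O(\ell)}$.

Every child lies within one half of its parent's interval, so the depth is at most $\log N$. Budgets are at least $1$, so there are at most $2\Gamma^{\log N}B^{2+\alpha}$ calls. Every round of FIND makes a call to EST. The remaining work per call is thus polynomial in $W+h+\ell$, plus $O(1)$ lookups.

Estimates are stored with mantissas and exponents of $O(\ell)$ bits. FIND remembers only its best state so far, so each stack frame takes $O(W+h+\ell)$ bits. Between consecutive frames of EST there are at most $2+\log B/\log\lambda=O(1+h/\ell)$ frames of FIND. Multiplying by $\log N\le\ell$ gives the space bound. □

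We analyze a *clipped* version of the algorithm, in which every estimate for a query $Q$ of length $d$ is replaced by
$$\min\big(\hat Z,\ (1+\eta)^{2d-1}Z(Q)\big).$$
Clipped estimates are at most $(1+\zeta)Z(Q)\le2Z(Q)$. The count in Lemma 1 applies to this version too.

Let $r(\theta)$ be the probability that a trial succeeds. A state $z$ can be accepted only if $(g(z)+1)/2^D\le(1+\eta)^{2d-2}\omega(z)/\theta$. Hence
$$r(\theta)\le(1+\eta)^{2d-2}Z(Q)/\theta.\tag{4}$$
Call a batch of $J$ trials *accurate* if its success fraction is within $\eta\nu/2$ of $r(\theta)$.

**Lemma 2** *There is a choice $J=2^{O(\ell)}$, with $J\ge2/(\nu\eta^2)$, for which each call has only accurate batches with probability at least $1-\eta$, and the actual and clipped runs of* EST$(Q_0,B,c)$ *agree with probability at least $1-\eta$.*

By Hoeffding's inequality, a given call has an inaccurate batch with probability at most $2^{O(\ell)}\exp(-J\eta^2\nu^2/2)$. The logarithm of the bound in Lemma 1 is $O(h+\ell^2+\ell\log J)$. A sufficiently large $J=2^{O(\ell)}$ therefore makes the product of these two bounds at most $\eta$.

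A call with accurate batches that reaches Step 3 has $r(\theta)\ge\nu/2$. Its estimate is then at most $(1+\eta)\theta r(\theta)$, and by (4) it is not clipped. The two runs agree until some estimate is clipped. □

From now on we consider the clipped version. We next identify the paths for which it accounts.

Let $\gamma$ be a path on $[s,e]$. A *view* of time $c$ is a triple $(a,t,v)$ with $s\le a\le c\le t\le e$ and $v\in\{*,\gamma_t\}$. List the possible pairs $(t,v)$ in the order
$$(c,*),\ (c+1,*),\ \dots,\ (e,*),\ (e,\gamma_e),\ (e-1,\gamma_{e-1}),\ \dots,\ (c,\gamma_c).$$
A view $(a',t',v')$ is *better* than $(a,t,v)$ if $a'\ge a$ and $(t',v')$ does not precede $(t,v)$.

The *subqueries* of $\gamma$ are the queries $(a,\gamma_a,t,v)$ with $s\le a<t\le e$ and $v\in\{*,\gamma_t\}$. The *rank* of a query is twice its length, plus one if it is pinned. Let $Z(Q;c,y)$ be the weight of the paths of $Q$ that have state $y$ at time $c$.

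**Definition 3** *We define regular paths by induction on rank. A path of $Q$ is $b$-good if it is regular and has need at most $b$. Let $G(Q,b)$ be the weight of the $b$-good paths, and $G(Q,b;c,y)$ the weight of those with state $y$ at time $c$. A path $\gamma$ of $Q$ is regular if both conditions below hold.*

*(R1) Whenever $(a',t',v')$ is a better view of $c$ than $(a,t,v)$,*
$$P(c\mid a',t',v')\ge P(c\mid a,t,v)/L.$$

*(R2) Let $Q'=(a,\gamma_a,t,v)$ be a subquery of smaller rank than $Q$. For every budget $b$ that is at least the need of $\gamma$ on $[a,t]$, and every $c\in[a,t)$,*
$$G(Q',b;c,\gamma_c)\ge Z(Q';c,\gamma_c)/L.$$

These notions depend only on the evidence within the interval of $Q$. A $b$-good path restricts to a $b$-good path of each subquery of smaller rank. Taking $c=a$ in (R2) gives $G(Q',b)\ge Z(Q')/L$.

The next lemma is the only place where the distribution of the evidence is used.

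**Lemma 3** *Under the hypothesis of Theorem 1, the true path $X_0,\dots,X_N$ is a $B$-good path of $Q_0$ with probability at least $1-\zeta\delta$, over states and observations together.*

We use a standard fact, the competitive optimality of the true distribution [5]. Suppose that $X$ has conditional law $P$ given some information, and that $q$ is a distribution determined by that information. Then $P(X)<q(X)/L$ has probability at most $\sum_xq(x)/L=1/L$.

By the Markov property, the posterior of a free view is the conditional law of $X_c$ given $X_0,\dots,X_a$ and $O_1,\dots,O_t$. For a pinned view, it is the conditional law given $X_0,\dots,X_a$, $X_t,\dots,X_N$ and all observations. A better view conditions on more variables. Each of the at most $4(N+1)^5$ inequalities in (R1) thus fails with probability at most $1/L$.

Suppose that (R1) holds and (R2) fails, and take a violation whose subquery $Q'$ has least rank. The true path, restricted to $Q'$, is then $b$-good.

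Now fix $a,c,t,b$ and the type of $Q'$. Condition on $X_a$, $X_c$, the observations $O_{a+1},\dots,O_t$ and, if $Q'$ is pinned, $X_t$. This determines whether the inequality in (R2) is violated. The restricted path is $b$-good with conditional probability $G(Q',b;c,X_c)/Z(Q';c,X_c)$, which is below $1/L$ when the inequality is violated. There are at most $2(N+1)^3(1+\log B)$ cases. By the choice of $L$, the true path is regular with probability at least $1-\zeta\delta/2$.

Finally, (3) holds with probability at least $1-\zeta\delta/2$. Together with (R1), it gives $f(a,\tau)\ge f(0,\tau)/L\ge1/B$. □

The next two lemmas are proved together, by induction on the length $d$ of $Q$.

**Lemma 4** *If $G(Q,b)\ge Z(Q)/L>0$, then for every state $y$ the call* EST$(Q,b,c)$ *satisfies*
$$E\big[\hat Z\cdot\mathbf 1\{Y=y\}\big]\ge\kappa^{2d-1}\,G(Q,b;c,y).$$

**Lemma 5** *Let $d\ge2$, let $z$ be the midpoint state of a $b$-good path of $Q$, and put $\pi=\omega(z)/Z(Q)$. Condition on any value of $g(z)$ below $\pi2^D$. If all $R'$ searches of a trial are carried out, then one of them returns $z$ with probability at least $1-2\eta$.*

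We first record how the induction hypothesis is used. Suppose that Lemma 4 holds for $Q'$, and that (R2) applies to $Q'$ and a budget $b'$ along some regular path $\gamma$. Then EST$(Q',b',c)$ satisfies
$$E[\hat Z]\ge\frac{Z(Q')}{2L},\qquad E\big[\hat Z\cdot\mathbf 1\{Y=\gamma_c\}\big]\ge\frac{Z(Q';c,\gamma_c)}{2L}.\tag{5}$$
Since $\hat Z\le2Z(Q')$, it follows that
$$Pr\Big(\hat Z\ge\frac{Z(Q')}{4L}\Big)\ge\frac1{8L},\qquad Pr(Y=\gamma_c)\ge\frac{Z(Q';c,\gamma_c)}{4L\,Z(Q')}.\tag{6}$$

### Proof of Lemma 5

Assume Lemma 4 for lengths below $d$, and let $\gamma$ be a $b$-good path through $z$. By (R1), $\pi\ge f(s,m)/L\ge1/(bL)$. So $j=\lfloor\log(1/\pi)\rfloor$ is a value that the search can choose. The string $g(z)$ begins with $j$ zeros, and $2^{-j}<2\pi$. The *correct hint* at level $i$ consists of the first $j+(i+1)\log\lambda$ bits of $g(z)$. We consider only levels $i<N$ with $\lambda^i\le b$.

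*The right side.* For $m\le t\le e$, put $\pi_t=P(m\mid s,t,v_t)$, so that $\pi_e=\pi$. Let $t_i$ be the least such $t$ with $\pi_t\ge\pi/\lambda^i$. For $m\le a<\tau<t_i$, (R1) and (2) give
$$f(a,\tau)\ge\frac{f(m,\tau)}L=\frac{f(s,\tau)}L\cdot\frac{P(m\mid s,\tau,\gamma_\tau)}{\pi_\tau}\ge\frac1{bL}\cdot\frac{\pi/L}{\pi/\lambda^i}=\frac{\lambda^i}{bL^2}.$$
The need of $\gamma$ on $[m,t_i]$ is also at most $b$, so it is at most $b_i$. Hence, when $t_i>m$, (6) applies to $(m,z,t_i,v_{t_i})$ with budget $b_i$.

*The left side.* The *bridge* is a random path of $Q_L=(s,x,m,z)$, drawn in proportion to its weight. It is a Markov chain. By (R2) for $\gamma$, it is $b$-good with probability at least $1/L$.

Along a path $\gamma'$ of $Q_L$, put
$$q_a=f(a,m)=M_{a,m}(\gamma'_a,z)/M_{a,m}(\gamma'_a,*).$$
This depends only on $a$ and $\gamma'_a$. The value $q_s$ is the same as along $\gamma$, so $q_s\ge1/b$.

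Let $a_0=s$. While $a_i<m$, let $a_{i+1}$ be the first $a\in(a_i,m)$ with $q_a>\lambda q_{a_i}$, or $m$ if there is none. Whenever $a_i<m$, we have
$$q_{a_i}\ge\lambda^iq_s,\qquad\lambda^i\le b,\qquad q_{a_{i+1}-1}\le\lambda q_{a_i}.\tag{7}$$

Suppose that $\gamma'$ is $b$-good, and let $a_i\le a<\tau<m$. Applying (2), then (R1) twice, then (2) again,
$$\frac{f(a_i,\tau)}{f(s,\tau)}=\frac{P(a_i\mid s,\tau,\gamma'_\tau)}{P(a_i\mid s,\tau,*)}\ge\frac{P(a_i\mid s,m,z)}{L^2\,P(a_i\mid s,m,*)}=\frac{q_{a_i}}{L^2q_s}\ge\frac{\lambda^i}{L^2}.$$
So $f(a,\tau)\ge f(a_i,\tau)/L\ge\lambda^i/(bL^3)$, and the need of $\gamma'$ on $[a_i,m]$ is at most $b_i$.

Thus (6) applies with budget $b_i$ to $(a_i,\gamma'_{a_i},m,*)$ and to $(a_i,\gamma'_{a_i},m,z)$. This uses (R2) for $\gamma'$, except when the query is $Q_L$ itself, where it uses (R2) for $\gamma$.

*Rivals.* For a level $i$, a time $a\in[s,m)$ and a state $y$ that the bridge can take at time $a$, put
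$$\Phi(z')=M_{a,m}(y,z')\,M_{m,t_i}(z',v_{t_i}).$$
Call $z'\ne z$ a *rival* for $(i,a,y)$ if $\Phi(z')\ge\Phi(z)/(64L^2)$ and $g(z')$ begins with the correct hint at level $i$.

At most $64L^2M_{a,t_i}(y,v_{t_i})/\Phi(z)$ states satisfy the first condition. The average of this bound over the bridge's state at time $a$ is
$$64L^2\sum_y\frac{M_{s,a}(x,y)\,M_{a,m}(y,z)}{M_{s,m}(x,z)}\cdot\frac{M_{a,t_i}(y,v_{t_i})}{M_{a,m}(y,z)\,M_{m,t_i}(z,v_{t_i})}\le\frac{64L^2}{\pi_{t_i}}\le\frac{64L^2\lambda^i}{\pi}.$$
By pairwise independence, each $z'\ne z$ satisfies the second condition with probability $2^{-j}\lambda^{-i-1}\le2\pi\lambda^{-i-1}$.

There are at most $N^2$ pairs $(i,a)$. So the probability, over $g$ and the bridge $\gamma'$, that some $(i,a,\gamma'_a)$ has a rival is at most $128N^2L^2/\lambda\le\eta/(2L)$.

Let $\mathcal P$ be the set of $b$-good paths of $Q_L$ that have no rivals. By Markov's inequality, with probability at least $1-\eta$ over $g$, the set $\mathcal P$ has bridge probability at least $1/(2L)$. Fix such a $g$.

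*Following the bridge.* The $i$th *move* of $\gamma'$ is the tuple
$$(a_i,\ \gamma'_{a_i};\ \ a_{i+1},\ \gamma'_{a_{i+1}-1},\ \gamma'_{a_{i+1}}).$$
Call a tuple *$i$-admissible* if it is the $i$th move of some path in $\mathcal P$.

Start the bridge from state $y$ at time $a$, cut it into moves by the same rule, and number them $i,i+1,\dots$. Let $\varphi_i(a,y)$ be the probability that each move is admissible for its number. Then $\varphi_i(m,z)=1$ and $\varphi_0(s,x)\ge1/(2L)$. Moves end at stopping times, so for $a<m$,
$$\varphi_i(a,y)=\sum Pr(\text{the first move is }(a,y;a',y',y''))\ \varphi_{i+1}(a',y''),\tag{8}$$
where the sum ranges over the $i$-admissible tuples that start with $(a,y)$.

We claim that FIND$(i,a,y,u)$, with the correct hint $u$, returns $z$ with probability at least $\varphi_i(a,y)/(2N)$. We use downward induction on $a$. The case $a=m$ is immediate.

Let $a<m$ and $\varphi_i(a,y)>0$. Then $(a,y)$ starts the $i$th move of a path in $\mathcal P$. By (7), the call passes Step 1. With probability at least $1/N$ it chooses $t=t_i$, and we condition on this choice.

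Consider an admissible tuple in (8). Its bridge probability is at most that of visiting $y'$ at time $a'-1$. By the last inequality of (7), this probability satisfies
$$\frac{M_{a,a'-1}(y,y')\,M_{a'-1,m}(y',z)}{M_{a,m}(y,z)}\le\lambda\cdot\frac{M_{a,a'-1}(y,y')\,M_{a'-1,m}(y',*)}{M_{a,m}(y,*)}.$$
A round now goes through the following events in turn.

- By (6), Step 3(a) produces $(a',y',y'')$ with probability at least $1/(8NL\lambda)$ times the bridge probability of the move.
- The hint is extended correctly with probability $1/\lambda$.
- The inner call returns $z$ with probability at least $\varphi_{i+1}(a',y'')/(2N)$.
- By (6), $z$ scores at least $\Phi(z)/(16L^2)$ with probability at least $1/(64L^2)$.

Summing with (8), a round gives $z$ such a score with probability at least
$$\frac{\varphi_i(a,y)}{1024N^2L^3\lambda^2}=\frac{\varphi_i(a,y)}R.$$
Some round does so with probability at least $1-\exp(-\varphi_i(a,y))\ge\varphi_i(a,y)/2$.

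Any other state $z'$ that is found has a hash beginning with $u$. It is not a rival, so its score is at most $4\Phi(z')<\Phi(z)/(16L^2)$. Hence $z$ is returned, which proves the claim.

A search starts with the correct hint with probability at least $1/((D+1)\lambda)$. It therefore returns $z$ with probability at least $1/(4NL\lambda(D+1))=1/(\eta R')$. Given $g$, the searches are independent, and all of them fail with probability at most $\exp(-1/\eta)\le\eta$. □

### Proof of Lemma 4

The case $d=1$ follows from Step 1. Let $d\ge2$, and assume Lemma 4 for smaller lengths, so that Lemma 5 holds for $Q$. Write $Z=Z(Q)$. We first study one trial whose threshold satisfies
$$2Z/\eta\le\theta\le64LZ/\eta.\tag{9}$$

Let $z$ be such that some $b$-good path has state $z$ at time $m$ and state $y$ at time $c$. Draw in advance the results $\hat Z_L,\hat Z_R,Y$ to be used in the first verification of $z$. They are independent of $g$ and of the searches. Put
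$$\mu_z=E\big[\hat Z_L\hat Z_R\cdot\mathbf 1\{Y=y\}\big].$$
By (R2), Lemma 4 applies to $Q_L$ and $Q_R$. A $b$-good path splits into two $b$-good paths, so
$$\sum_z\mu_z\ge\kappa^{2d-2}\,G(Q,b;c,y),\tag{10}$$
where the sum ranges over the states $z$ just described.

By (R1), the posterior of $z$ in $Q$ is at least $1/(bL)$. So is the posterior of $y$ in the half that contains $c$. Then (5) gives $\mu_z\ge Z/(4L^4b^2)$. By (9) and the choice of $D$, it follows that $2^{-D}\le\eta\mu_z/\theta$.

Let $\mathcal E_z$ be the event that $Y=y$ and $(g(z)+1)/2^D\le\hat Z_L\hat Z_R/\theta$. The right side of this inequality is at most $2\omega(z)/\theta\le\omega(z)/Z\le1$. Therefore
$$Pr(\mathcal E_z)\ge\mu_z/\theta-2^{-D}\ge(1-\eta)\mu_z/\theta.$$

Condition on values of $g(z),\hat Z_L,\hat Z_R,Y$ for which $\mathcal E_z$ holds. By Lemma 5, some search returns $z$ with probability at least $1-2\eta$. By pairwise independence, some other state has a hash small enough to be accepted with probability at most $\sum_{z'}2\omega(z')/\theta\le\eta$. So the trial accepts $z$ with sample $y$ with conditional probability at least $1-3\eta$.

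A trial accepts at most one state. By (10), the probability $r(\theta;y)$ that it succeeds with sample $y$ thus satisfies
$$r(\theta;y)\ge(1-4\eta)\,\kappa^{2d-2}\,G(Q,b;c,y)/\theta.\tag{11}$$

We turn to Step 2. Since $2^{-pN}\le Z\le1$, its list of thresholds contains some $\theta^*\in[2Z/\eta,4Z/\eta)$. Summing (11) over $y$ gives $r(\theta^*)\ge Z/(2L\theta^*)\ge2\nu$.

With probability at least $1-\eta$, all batches of Step 2 are accurate. The step then stops at some $\theta\ge\theta^*$ with $r(\theta)\ge\nu/2$. By (4), $\theta\le4Z/\nu=64LZ/\eta$, so (9) holds.

Fix such a $\theta$, write $r=r(\theta)$, and let $F$ be the success fraction in Step 3. By (4), the clipped estimate is at least $\theta\min(F,r)$. Also,
$$E[\min(F,r)]\ge r-\sqrt{r/J}\ge(1-\eta)r.$$
Given which trials succeed, the first success has sample $y$ with probability $r(\theta;y)/r$. Hence, for this $\theta$,
$$E\big[\hat Z\cdot\mathbf 1\{Y=y\}\big]\ge(1-\eta)\,\theta\,r(\theta;y).$$
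The lemma now follows from (11), because $(1-\eta)^2(1-4\eta)\ge\kappa$. □

### Proof of Theorem 1

Parts 1 and 2 follow from Lemmas 1 and 2.

For part 3, write $Z=Pr(\mathbf{o})$. Given the evidence, the true path is $B$-good with probability $G(Q_0,B)/Z$. By Lemma 3 and Markov's inequality, $G(Q_0,B)\ge(1-\zeta)Z$ on a set of evidence of probability at least $1-\delta$. Fix evidence in this set.

In the clipped run, $\hat Z\le(1+\zeta)Z$, and Lemma 4 gives $E[\hat Z]\ge(1-2\zeta)Z$. Markov's inequality, applied to $(1+\zeta)Z-\hat Z$, yields
$$Pr\big(\hat Z<(1-\varepsilon)Z\big)\le3\zeta/\varepsilon=3\delta/16.$$
Lemma 4 also gives
$$Pr(Y=y)\ge\frac{1-\zeta}{1+\zeta}\cdot\frac{G(Q_0,B;c,y)}Z.$$
The right side is at most $Pr(X_c=y\mid\mathbf{o})$, and its sum over $y$ is at least $1-3\zeta$. The total variation distance is thus at most $3\zeta$. By Lemma 2, passing to the actual run adds at most $\eta$ to both bounds. □

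### Proof of Theorem 2

Use the chain of Section 2, with $W=w$ and $h=w+\lceil\log(32N/\varepsilon\delta^2)\rceil$. For each $\tau$, the states of belief below $2^{-h}$ have total probability at most $2^{w-h}$. A union bound gives the hypothesis of Theorem 1. The two definitions of $\ell$ agree up to a constant factor.

A lookup scans the slice structure and reads one row of a conditional probability table. It takes $2^{O(\ell)}$ time and $O(w+\ell)$ bits.

One run of EST gives the likelihood. Let $c$ be the step that generates $V$. By Hoeffding's inequality, the frequency of $V=1$ among the samples of $O(\varepsilon^{-2}\log(1/\delta))$ runs is within $\varepsilon/2$ of its mean with probability at least $1-\delta/2$. This mean is within $\varepsilon/2$ of $Pr(V=1\mid\mathbf{o})$. □

### Proof of Theorem 3

Add $V$ to the forward interface of its slice. We build a chain that processes slice $t$ as follows, starting from the previous interface value $\mathbf{x}$.

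- The first step emits the whole observation $\mathbf{o}^t$ and appends it to the state.
- The next steps append the bits of the new interface value $\mathbf{y}$ one at a time. Each bit is drawn given $\mathbf{x}$, $\mathbf{o}^t$ and the earlier bits.
- The last step erases everything except $\mathbf{y}$.

After padding with idle steps, this is a chain, since slice $t$ depends on the past only through $\mathbf{x}$. It has $W=O(n)$ and $N=O(nT)$, and its nonzero entries are at least $2^{-pn}$. Given the observations so far, at most $2^{2w_t+2}$ states are possible at any step. The argument used for Theorem 2 therefore gives (3) with $h=2w_t+O(\ell)$.

Each entry is a sum of at most $2^{w_t+1}$ solutions of the slice problem, or a ratio of two such sums. These nonnegative sums can be accumulated to the required precision with mantissas of $O(w_t+\ell)$ bits. A lookup thus takes time $C\cdot2^{w_t+O(\ell)}$ and space $S+O(n+\ell)$. Theorem 1 now applies as before. □

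### Proof of Proposition 1

Let $k=\lceil\log K\rceil$. Each slice has $k$ independent fair bits that name a vertex. Each slice after the first has one more variable, which equals $1$ exactly when this vertex is the previous vertex or one of its out-neighbors. Observe all these extra variables to be $1$, and observe the first and last vertices. This evidence has positive probability exactly when the graph has a path of length at most $T-1$ between those two vertices.

Take $T-1=2^{\lceil\sqrt k\rceil}$ and $\varepsilon=\delta=1/4$. Then $w=O(k)$ and $\ell=O(\sqrt k)$. The supposed algorithm decides whether such a path exists in time $2^{O(k)}$ and space $O(k^2)$. Each table entry that it reads can be supplied by one edge test.

Use this procedure as the edge test for another copy of itself, and so on, for $\lceil\sqrt k\rceil$ levels. This covers all paths of length at most $K$. Taking a majority of $O(k^2)$ runs in every call makes all calls correct with high probability. The total time is $2^{O(k^{3/2})}$, and the total space is $O(k^{5/2})$. □

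### Proof of Proposition 2

Let $T=K+1$, with $K$ a power of two. The network carries a slice counter, two independent uniform indices $I,I'\in\{1,\dots,K\}$, and a fair bit $V$. The indices and $V$ persist unchanged. In slice $t\le K$ we observe a bit that is $1$ if $t=I$, and is fair otherwise. In the last slice we observe an index, equal to $I$ if $V=1$ and to $I'$ otherwise.

Suppose that the observed string has $k$ ones. If its bit at the observed index is $0$, then $Pr(V=1\mid\mathbf{o})=0$. If that bit is $1$, then
$$Pr(V=1\mid\mathbf{o})=\frac{1/k}{1/k+1/K}\ge\frac12.$$
The algorithm therefore recovers this bit with error probability at most $2\delta=1/10$, and hence at most $1/5$ given $V=0$.

Given $V=0$, the index is uniform and independent of the string. The string has density $2k/K$ relative to the uniform distribution, so it is within $o(1)$ of uniform in total variation. For large $K$, the memory held after $K$ slices thus allows a uniformly chosen bit of a uniform string to be recovered with error at most $1/4$. By Fano's inequality [5], that memory has at least $(1-H(1/4))K=\Omega(T)$ bits, where $H$ is the binary entropy. □

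## References

[1] E. Allender, S. Chen, T. Lou, P. Papakonstantinou, and B. Tang. Width-parametrized SAT: Time–space tradeoffs. *Theory of Computing*, 10, 2014.

[2] J. Bilmes and C. Bartels. On triangulating dynamic graphical models. In *Proc. UAI*, 2003.

[3] J. Binder, K. Murphy, and S. Russell. Space-efficient inference in dynamic probabilistic networks. In *Proc. IJCAI*, 1997.

[4] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *Proc. UAI*, 1998.

[5] T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 1991.

[6] A. Darwiche. Constant-space reasoning in dynamic Bayesian networks. *International Journal of Approximate Reasoning*, 26, 2001.

[7] A. Darwiche. Recursive conditioning. *Artificial Intelligence*, 126, 2001.

[8] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 54, 2007.

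[9] P. Grassberger. Pruned-enriched Rosenbluth method: Simulations of θ polymers of chain length up to 1 000 000. *Physical Review E*, 56, 1997.

[10] K. Murphy and Y. Weiss. The factored frontier algorithm for approximate inference in DBNs. In *Proc. UAI*, 2001.

[11] B. Paige, F. Wood, A. Doucet, and Y. W. Teh. Asynchronous anytime sequential Monte Carlo. In *Proc. NIPS*, 2014.

[12] M. Pilipczuk and M. Wrochna. On space efficiency of algorithms working on structural decompositions of graphs. In *Proc. STACS*, 2016. arXiv:1509.05896.

[13] W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4, 1970.

[14] M. Sipser. A complexity theoretic approach to randomness. In *Proc. STOC*, 1983.

[15] L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 14, 1985.

[16] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.
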